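# On the choice of norm in the Mizuno–Todd–Ye predictor-corrector algorithm: a threshold at $\ell_3$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mizuno, Todd and Ye suggested that their predictor-corrector algorithm for linear programming needs $\ell_2$-neighborhoods of the central path. We run it in the $\ell_p$-neighborhood of radius $1/2$, following each longest predictor step by one corrector step, which is either damped or found by exact line search. The duality gap then falls by a factor $2^t$, $t\ge1$, within $O(n^{g(p)}t)$ iterations, where $g(p)=\max\{1/2,\,1-3/(2p)\}$. For each $p\in[3,\infty]$ we construct problems on which, from a suitable central starting point, a constant-factor reduction takes $\Omega(n^{g(p)})$ iterations. Thus this algorithm has an $O(n^{0.5}t)$ bound if and only if $p\le3$.

**Key words:** linear programming, interior-point algorithms, predictor-corrector algorithms, lower bounds.

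## 1 Introduction

This paper determines the $\ell_p$ norms in which the predictor-corrector algorithm of Mizuno, Todd and Ye [8] keeps its worst-case complexity. We work with the pair of problems

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where the data are real and $x,s\in R^n$. Let $\mathcal F^0$, assumed nonempty, be the set of feasible pairs $(x,s)>0$. Write $\mu=x^Ts/n$, $X=\mathrm{diag}(x)$ and $e=(1,\dots,1)^T$. A pair is *central* if $Xs=\mu e$. For $1\le p\le\infty$ put

$$\mathcal N_p(\beta)=\{(x,s)\in\mathcal F^0:\|Xs-\mu e\|_p\le\beta\mu\}.$$

Algorithm 1 of [8] alternates the longest affine scaling (predictor) step in $\mathcal N_2(1/2)$ with one centering (corrector) step. It reduces the gap by a factor $2^t$ in $O(n^{0.5}t)$ iterations. At the end of their Section 3, its authors suggest that such methods require the $\ell_2$ norm, and that the corrector may behave badly in $\ell_\infty$. Their reason is that the error of a Newton step is controlled only by the Euclidean norm of the residual.

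Later work concentrated on $\ell_\infty$ and other wide neighborhoods. Anstreicher and Bosch [3], Gonzaga [6] and Potra [10] obtained $O(nt)$ bounds there for first-order methods. Bounds of order $n^{0.5}t$ were reached by changing the directions, as in the higher-order method of [10] and the method of Ai and Zhang [1]. Jiang, Kyng and Zöcklein [7] recently replaced Newton recentering by a fixed-point computation.

The published lower bounds that we know for a constant-factor reduction stop short of $n^{0.5}$. Todd and Ye [11] proved $\Omega(n^{1/3})$ for a broad class of long-step methods. Mut and Terlaky [9] proved $n^{1/2-\epsilon}$ for a variant of the $\ell_2$ algorithm. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [2] concerns an exponentially large $t$.

We show that the dividing line is at $p=3$. Let

$$g(p)=\max\Big\{\frac12,\ 1-\frac3{2p}\Big\}.$$

Our algorithm takes the longest predictor step in $\mathcal N_p(1/2)$ and then one corrector step satisfying a sufficient decrease condition. For $p=2$ it includes the original method. We prove the following.

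- For every $p$, it needs $O(n^{g(p)}t)$ iterations (Theorem 1).
- For $p\ge3$ and any continuous rule for the corrector step length, it can need $\Omega(n^{g(p)})$ iterations to reduce the gap by a factor of 8 from a central pair (Theorem 2).
- For $p\ge3$, one longest predictor step from a central pair can force $\Omega(n^{1-2/p})$ further steps. This holds for any sequence of predictor and corrector steps of length at most one that stays in $\mathcal N_p(1/2)$ (Theorem 3). So for $p>4$, extra correctors of this kind cannot restore the $O(n^{0.5}t)$ bound.

For example, the exact exponent of $n$ is $1/2$ for $p=3$, $5/8$ for $p=4$, and $1$ for $p=\infty$.

The upper bound charges slow iterations to earlier long steps, in the spirit of [6], with the $\ell_1$ distance from the path as a potential. The examples use two known devices. One is the repetition of constraints, as in Deza, Nematollahi and Terlaky [5]. The other is repeated folding, as in Ben-Tal and Nemirovski [4] and in Yarotsky's approximation of a parabola [12].

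Section 2 collects facts about one step, and Section 3 proves the upper bound. Section 4 constructs the examples, Section 5 estimates their Newton directions, and Section 6 proves the lower bounds. Section 7 discusses what remains open.

## 2 Preliminaries

The directions solve

$$Sd_x+Xd_s=\gamma\mu e-Xs,\qquad Ad_x=0,\qquad A^Td_y+d_s=0,$$

with $\gamma=0$ for a predictor and $\gamma=1$ for a corrector. Set

$$a=Xs/\mu-e,\qquad q=\mathrm{diag}(d_x)\,d_s/\mu .$$

Since $d_x^Td_s=0$, a predictor step of length $\theta\in[0,1)$ gives

$$\mu^+=(1-\theta)\mu,\qquad a^+=a+\omega q,\qquad\text{where }\ \omega=\theta^2/(1-\theta).\tag{1}$$

A corrector step of length $\alpha\in[0,1]$ gives

$$\mu^+=\mu,\qquad a^+=(1-\alpha)a+\alpha^2q.\tag{2}$$

If $\|a\|_p\le1/2$ throughout a step, then $x$ and $s$ stay positive by continuity.

We also use the relative changes $\sigma=S^{-1}d_s$ and $\tau=X^{-1}d_x$. They satisfy

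$$\sigma+\tau=\rho,\qquad \rho_j=\frac{\gamma}{1+a_j}-1,\qquad q_j=(1+a_j)\sigma_j\tau_j,$$

and they are orthogonal for $\langle u,v\rangle=\sum_j(1+a_j)u_jv_j$. In $\mathcal N_p(1/2)$ we have $|\rho_j|\le1$, and for a corrector also $|\rho_j|\le2|a_j|$.

**Lemma 1** *Let $(x,s)\in\mathcal N_p(1/2)$.*

a) *We have $\|q\|_1\le n/2$ for a predictor, and $\|q\|_1\le\|a\|_2^2$ for a corrector.*

b) *Restrict all vectors to some set of indices. If $\langle\sigma-\sigma^\circ,\tau-\tau^\circ\rangle=0$, then $\|\sigma-\sigma^\circ\|_2\le2\|\rho-\sigma^\circ-\tau^\circ\|_2$.*

Proof. a) We have $2\|q\|_1\le\langle\sigma,\sigma\rangle+\langle\tau,\tau\rangle=\langle\rho,\rho\rangle$. This equals $n$ if $\gamma=0$, and $\sum a_j^2/(1+a_j)\le 2\|a\|_2^2$ if $\gamma=1$.

b) Apply Pythagoras' theorem, noting that the weights lie in $[1/2,3/2]$. □

**Lemma 2** *Let $a\ne0$ and $\Phi(\alpha)=\|(1-\alpha)a+\alpha^2q\|_p$. On each closed subinterval of $[0,1]$, $\Phi$ attains its maximum at an endpoint. Its minimizer on $[0,1]$ is unique, and hence continuous in $(a,q)$.*

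Proof. Let $v(\alpha)=(1-\alpha,\alpha^2)$ and $\alpha_1<\alpha<\alpha_2$. The slope of the ray through $v(\alpha)$ increases strictly with $\alpha$. So $v(\alpha)=\pi_1v(\alpha_1)+\pi_2v(\alpha_2)$ with $\pi_1,\pi_2\ge0$.

The inner product of $v(\alpha)$ with $(\alpha_1+\alpha_2,1)$ is $\alpha_1+\alpha_2-\alpha_1\alpha_2+(\alpha-\alpha_1)(\alpha-\alpha_2)$. It has the same positive value at both endpoints and is smaller between them. Thus $\pi_1+\pi_2<1$, while $\Phi(\alpha)\le\pi_1\Phi(\alpha_1)+\pi_2\Phi(\alpha_2)$.

This proves the first claim. It also shows that two distinct minimizers would both be zeros of $\Phi$, which would force $a=0$. □

## 3 A predictor-corrector algorithm in the $\ell_p$ norm

**Algorithm PC($p$)** *Start from a pair in $\mathcal F^0$ with $\|a\|_p<1/2$, and repeat:*

*(predictor step) If the predictor has $q=0$, take a full step and stop with an optimal pair. Otherwise take the longest step in $\mathcal N_p(1/2)$, reaching a pair with $\|a'\|_p=1/2$.*

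*(corrector step) Compute the corrector there, with second-order term $q'$. Take one step, of a length $\alpha\in[0,1]$ for which*

$$\|a^+\|_p\le\frac12-\min\Big\{\frac14,\ \frac1{16\|q'\|_p}\Big\}.\tag{3}$$

By (2), the *damped rule* $\alpha=\min\{1,1/(4\|q'\|_p)\}$ satisfies (3). So does *exact line search*, which minimizes $\|a^+\|_p$ over $[0,1]$. We call a rule *continuous* if $\alpha$ is a continuous function of the current pair. The damped rule is continuous, and Lemma 2 shows that exact line search is too. Lemma 2 also shows that any step satisfying (3) lies entirely in $\mathcal N_p(1/2)$.

For $p=2$, Lemma 1 gives $\|q'\|_2\le1/4$. The damped rule then takes $\alpha=1$, and we recover Algorithm 1 of [8].

For $p\ge2$, bounding each iteration separately gives only $O(n^{1-1/p}t)$ iterations. However, a corrector can be poor only when $a'$ is spread over many components, and creating such a vector takes substantial predictor progress.

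**Theorem 1** *Let $1\le p\le\infty$. If Algorithm PC($p$) completes $K$ iterations, then*

$$K\le10\,n^{g(p)}\big(1+2\ln(\mu^0/\mu^K)\big).$$

Proof. Let $\bar p=\max\{p,3\}$ and $\vartheta=(\bar p-2)/(\bar p-1)\in[1/2,1]$, with $\vartheta=1$ if $p=\infty$. Put $M=2\|a\|_1$. In the neighborhood we have $\|2a\|_{\bar p}\le1$, so Hölder's inequality gives

$$\|2a\|_2^2\le M^\vartheta,\qquad M\le n^{1-1/\bar p}.$$

Let $M$, $M'$ and $M^+$ be the values before the predictor, after it, and after the corrector.

Consider the corrector first. We have $M'\ge1$, and $\|q'\|_p\le\|q'\|_1\le (M')^\vartheta/4\le M'/4$ by Lemma 1. Hence (2) gives $M^+\le(1-\alpha/2)M'$. By (3) and the triangle inequality,

$$\frac1{4(M')^\vartheta}\le\|a'\|_p-\|a^+\|_p\le\frac\alpha2+\frac{\alpha^2(M')^\vartheta}4 .$$

It follows that $\alpha(M')^\vartheta\ge\sqrt2-1>0.4$, and so

$$(M^+)^\vartheta\le(1-\vartheta\alpha/2)(M')^\vartheta\le(M')^\vartheta-0.1 .$$

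For the predictor, $M'-M\le\min\{4\theta^2n,\ n^{1-1/\bar p}\}$. The first bound follows from (1) and Lemma 1 if $\theta\le1/2$, and from the second bound otherwise. Therefore

$$(M')^\vartheta-M^\vartheta\le(4\theta^2n)^{1/2}\,n^{(1-1/\bar p)(\vartheta-1/2)}=2\theta\,n^{g(p)} .$$

Sum these inequalities over the iterations. Initially $M^\vartheta\le n^{1-2/\bar p}\le n^{g(p)}$, and the predictor step lengths add up to at most $\ln(\mu^0/\mu^K)$. □

## 4 A family of linear programs

In our examples, three heavily repeated constraints make the central path trace a curved arc in a plane. A predictor leaves the arc along a tangent, and correctors lead back to it. Between selected tangents and the arc we place thin strips, across which certain slacks oscillate rapidly. A long step parallel to a strip is unobstructed, but the return across the strip is slow.

Fix $p\in[3,\infty]$ and $B=1000$. From now on $c$, $C$ and $O(\cdot)$ refer to positive absolute constants, which may change between occurrences. We write $\Theta(w)$ for $w$ times a factor in $[c,C]$.

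We use a large constant $R$, a small constant $\nu$, and a constant $\epsilon$ that is sufficiently small compared with $\nu$. The constants $c,C$ do not depend on these three or on $p$. Finally, $N$ is an integer that is sufficiently large in terms of $p,R,\nu,\epsilon$. Put

$$H=N^{-1/p},\qquad h=\nu H,\qquad W=B2^{L-1},$$

where the integer $L$ is chosen so that $\epsilon h\sqrt N/2<W\le\epsilon h\sqrt N$. Define checkpoints $\mu_1>\dots>\mu_{J+1}$ as follows.

- If $p<\infty$, let $J=\lfloor1/(2R\sqrt H)\rfloor$ and $\mu_i=1-(i-1)R\sqrt H$. Then $\mu_{J+1}\ge1/2$.
- If $p=\infty$, so that $H=1$, let $J=1$, $\mu_1=1$ and $\mu_2=1/8$.

We have $J\le H^{-1/2}$, $H^{5/2}N\ge N^{1/6}$ and $L=O(\log N)$. So for large $N$,

$$\frac J{hN}\le\epsilon H,\qquad\frac{JL}N\le\epsilon^2H^2,\qquad J\le W^2,\qquad W\ge100B,\qquad\text{and }\ H\le\epsilon^2\ \text{ if }p<\infty.\tag{4}$$

**The arc.** Let $\phi(\mu)=\mu+\frac12-\sqrt{\mu^2+1/4}$. This is the root in $(0,1)$ of $1/\phi-1/(1-\phi)=1/\mu$. For $i\le J$ define

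$$\ell_i(y_1,y_2)=\phi(\mu_i)+\phi'(\mu_i)(y_1-\mu_i)-y_2,\qquad\xi_i=\frac Wh(\ell_i-4h).$$

The $i$th strip is $|\xi_i|\le W$, that is, $3h\le\ell_i\le5h$. Since $\phi''\le-c$ on $[1/8,1]$, on that interval we have

$$D_i(\mu):=\ell_i(\mu,\phi(\mu))\ge c(\mu-\mu_i)^2.\tag{5}$$

**Chains.** A *chain with input $\xi$* has variables $z_1,\dots,z_L$. Put $u_L=\xi$, and $u_m=z_{m+1}-B2^m$ for $m<L$. The two constraints at level $m$ are

$$s_m^-=z_m+u_m\ge0,\qquad s_m^+=z_m-\chi_mu_m\ge0,$$

where $\chi_{L-1}=0$ and all other $\chi_m$ equal 1. The *cost* of the chain is $\sum_m2^{m-1}z_m-2^{L-1}\xi$.

**The problem.** For each $i\le J$ take two chains, with inputs $\xi_i$ and $\xi_i+B$. Problem (D) minimizes $N(y_1+y_2)$ plus the costs of all chains. Its constraints are those of the chains, together with $N$ copies of each of the *base constraints*

$$s_1=y_1\ge0,\qquad s_2=y_2\ge0,\qquad s_3=1-y_2\ge0 .$$

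Call the resulting primal-dual pair $\mathrm{LP}(p,N)$. It has $n=3N+4JL\le4N$.

At a central pair, copies of a constraint have equal multipliers, and Newton steps preserve this symmetry. Write $x_1,x_2,x_3$ for the common values, and similarly $a_1,q_1$, and so on. In a chain, put

$$\lambda_m=x_m^++x_m^-,\qquad f_m=\chi_mx_m^+-x_m^-,\qquad f_0=0.$$

The equations of (P) are then

$$\lambda_m=2^{m-1}+f_{m-1}\qquad(1\le m\le L)\tag{6}$$

in each chain, and

$$\eta:=(x_1-1,\ x_2-x_3-1)=-\frac1N\sum_{\text{chains}}F\,\nabla\xi,\qquad F:=2^{L-1}-f_L=x_{L-1}^-+2x_L^- .\tag{7}$$

Since $x_L^-\le\lambda_L=2^{L-1}-x_{L-1}^-$, we have $0\le F\le2^L\le W$. Taking all $x_m^-$ small and positive gives a strictly feasible $x$. Problem (D) is clearly strictly feasible, so $\mathcal F^0\neq\emptyset$.

Call a pair *regular* if it is symmetric in the above sense, lies in $\mathcal N_p(1/2)$, and has $1/8\le\mu\le1$. At a regular pair,

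$$1/16\le x_js_j\le3/2\quad\text{for all }j,\qquad|a_1|,|a_2|,|a_3|\le H/2 .$$

At each level of a chain, call the constraint with the smaller slack $\underline s_m$ *tight*. Call the other, with slack $\bar s_m$, *loose*. Ties are broken arbitrarily. The *rigid motion* of a chain changes its input at unit rate and keeps its tight slacks fixed. Let $\kappa$ be the Euclidean norm of the resulting relative rates of change of its slacks.

**Lemma 3** *At a regular pair, each chain has the following properties.*

a) *$\sum_m\underline s_m\le9$, $\ \sum_m1/\bar s_m\le C$, and $\kappa\le C$.*

b) *If $|\xi|\le W$, then $|z_1-\mathrm{dist}(\xi,\,2B+4B\mathbb Z)|\le9$. If also $\mathrm{dist}(\xi,2B\mathbb Z)\ge B/2$, then $\kappa\le12/B$.*

c) *If $|\xi|\ge2W$, then $\kappa\le C/|\xi|$. If $\xi\ge2W$, then $F\le C/W$.*

Proof. a) By (6), $\lambda_1=1$ and $|\lambda_m-2^{m-1}|\le\lambda_{m-1}$. Hence $1\le\lambda_m\le2^m-1$. For $j<m$ we also get $\lambda_{m-1}\le\lambda_j+2^{m-1}-2^j$, and so

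$$\lambda_j+\lambda_m\ge2^j .$$

Among any $k\ge2$ levels, two have index at least $k-1$. So the $k$th smallest $\lambda_m$ is at least $2^{k-2}$, and $\sum1/\lambda_m\le3$. Since $\lambda_m\underline s_m\le3$, the first claim follows.

The constraints give $z_{m-1}\ge B2^{m-1}-z_m$, and $z_k\ge z_{k+1}-B2^k$ for $k\le L-2$. Thus $z_j+z_m\ge B2^j$ for $j<m$. Now let $m$ be a level at which $z_m$ is smallest. The same counting argument gives

$$\sum_{k\ne m}1/z_k\le2/B.\tag{8}$$

As $\bar s_k\ge z_k>0$ for all $k$, it remains to bound $\bar s_m$ from below when $z_m<1$. We show that $\lambda_m\le2$, which gives $\bar s_m\ge1/32$.

This is clear if $m=1$. Otherwise $u_{m-1}<0$, while $u_k\ge B2^k-1>0$ for $k\le m-2$. So $s_{m-1}^+\ge z_{m-1}$ and $s_k^-\ge z_k$, and (8) yields

$$x_{m-1}^++\sum_{k\le m-2}x_k^-\le3/B.$$

By (6), $\lambda_{m-1}=2^{m-1}-1-2\sum_{k\le m-2}x_k^-$. Therefore

$$\lambda_m\le2^{m-1}-\lambda_{m-1}+2x_{m-1}^+\le1+6/B .$$

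Finally, in the rigid motion each slack changes at rate at most 2, so $\kappa\le2\sum1/\bar s_k\le C$.

b) We have $z_m=\max\{-u_m,\chi_mu_m\}+\underline s_m$. Let $\hat z_m$ solve this recursion with the terms $\underline s_m$ deleted. By (a), $|z_m-\hat z_m|\le9$.

If $|\xi|\le W$, then $\hat z_L=|\xi|$, and $\hat z_m=|\hat z_{m+1}-B2^m|\in[0,B2^m]$ for $m<L$. Hence $\hat z_2\equiv\pm\xi\pmod{4B}$ and $\hat z_1=\mathrm{dist}(\xi,2B+4B\mathbb Z)$.

Also, every $\hat z_m\equiv\pm\xi\pmod{2B}$. Under the second hypothesis, every $z_m$ is therefore at least $B/4$. Then (8) gives $\kappa\le2(4/B+2/B)$.

c) Here $u_{L-1}\ge|\xi|-W\ge|\xi|/2$, so the tight slack at level $L-1$ is $z_{L-1}$ itself. The rigid motion thus changes only $\bar s_L$ and $\bar s_{L-1}$, both of which are at least $|\xi|/2$. If $\xi\ge2W$, these two slacks are $s_L^-$ and $s_{L-1}^-$, which bounds $F$. □

We turn to the base constraints. Put $w=y_2-\phi(\mu)$. From the definitions,

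$$\ell_i=D_i(\mu)+\phi'(\mu_i)(y_1-\mu)-w,\tag{9}$$

$$\psi:=1-\frac\mu{y_2}+\frac\mu{1-y_2}=\frac{\mu a_2}{y_2}-\frac{\mu a_3}{1-y_2}-\eta_2 .\tag{10}$$

**Lemma 4** *At a regular pair:*

a) *The base slacks and multipliers lie in $[c,C]$. Also $y_1=\mu+O(|a_1|+\|\eta\|_2)$ and $\psi=\Theta(w)$.*

b) *At most one $i$ has $\xi_i<2W$, and $\|\eta\|_2\le C\epsilon H$.*

c) *If $\mu=\mu_j$ and $i\ne j$, then $\xi_i\ge2W$ and $\ell_i-4h\ge c(\mu_i-\mu_j)^2$.*

Proof. Suppose that $k$ indices have $\xi_i<2W$. By (7), Lemma 3(c) and (4),

$$\|\eta\|_2\le\frac CN\Big(\frac{kW^2}h+\frac Jh\Big)\le C(k+1)\epsilon H .$$

Since $kH\le1$, this is at most $1/2$. So $x_1$ and $x_2-x_3$ lie in $[1/2,3/2]$. From $x_2>x_3$ and $x_2y_2\le3x_3(1-y_2)$ we get $y_2<3/4$. Then $x_3\le6$, $x_2\le8$ and $y_2\ge1/128$. The remaining bounds on slacks and multipliers follow from those on the products $x_js_j$.

The estimate for $y_1$ follows from $x_1y_1=\mu(1+a_1)$. As a function of $y_2$, the expression defining $\psi$ vanishes at $\phi(\mu)$ and has derivative in $[c,C]$. This proves (a).

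Now (9) and (10) give $\ell_i=D_i(\mu)+O((k+1)H)$. If $\xi_i<2W$, then $\ell_i<6h$, so $(\mu-\mu_i)^2\le C(k+1)H$ by (5). If $k\ge2$, one of these indices has $|\mu-\mu_i|\ge(k-1)R\sqrt H/2$. This is impossible for large $R$, which proves (b).

For $p<\infty$, part (c) follows from $\ell_i\ge c(\mu_i-\mu_j)^2-CH$ when $R$ is large. For $p=\infty$ we have $i=1$ and $\mu=1/8$. Then $y_2\le3/(16x_2)\le1/5$, and so $\ell_1\ge\phi(1)-\phi'(1)-1/5>1/20$. It suffices to take $\nu\le1/120$. □

## 5 Newton directions on these problems

We write $\Delta$ for the change in a quantity per unit step along a predictor or corrector direction.

**Lemma 5** *At a regular pair, the following hold for either direction.*

a) *With $q$ and $\rho$ restricted to one chain, $\|q\|_2\le C(\|\rho\|_\infty+\kappa|\Delta\xi|)^2$.*

b) *Let $I_i$ consist of the four level-one constraints of the two chains with index $i$. If $|\xi_i|\le W/2$, then $\sum_{j\in I_i}q_j\le C-c(\Delta\xi_i)^2$.*

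Proof. a) We construct comparison vectors for Lemma 1(b).

Let $\sigma^\circ$ be the relative change of the slacks when the input changes by $\Delta\xi$ and each tight slack $s_j$ changes by $\rho_js_j$. This motion is $\Delta\xi$ times the rigid motion, plus a motion changing each $z_m$ by at most $9\|\rho\|_\infty$. So $\sigma^\circ=\rho$ on the tight constraints. By Lemma 3(a), its loose part has norm at most $C\|\rho\|_\infty+\kappa|\Delta\xi|$.

Let $\tau^\circ$ be the relative change of the multipliers when each loose multiplier $x_j$ changes by $\rho_jx_j$ and the tight ones are adjusted to preserve (6). The loose changes have total absolute value $\Lambda\le C\|\rho\|_\infty$. In absolute value, the change in $f_m$ is at most the change in $\lambda_m$ plus twice the change in the loose multiplier at level $m$. By induction, each tight multiplier changes by at most $2\Lambda$. The reciprocals of the tight multipliers sum to at most $16\sum\underline s_m\le144$. So $\tau^\circ=\rho$ on the loose constraints, and its tight part has norm at most $C\|\rho\|_\infty$.

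The vector $\sigma-\sigma^\circ$ comes from a change of $z$ alone, while $\tau-\tau^\circ$ comes from a solution of the homogeneous form of (6). They are therefore orthogonal. Let $E_j=\sigma_j-\rho_j$ for tight $j$ and $E_j=\sigma_j$ for loose $j$. Lemma 1(b) gives

$$\|E\|_2\le C\|\rho\|_\infty+3\kappa|\Delta\xi| .\tag{11}$$

Part (a) follows, since $|q_j|\le\frac32|E_j|(|\rho_j|+|E_j|)$.

b) One of the two inputs is at distance at least $B/2$ from $2B\mathbb Z$. In that chain, (11) and Lemma 3(b) give $\|\sigma\|_\infty\le C+36|\Delta\xi_i|/B$. Also $u_{L-1}<0$, so every tight slack has the form $z_m\pm u_m$. Hence

$$|\Delta u_1|\ge|\Delta\xi_i|-9\|\sigma\|_\infty\ge|\Delta\xi_i|/2-C .$$

We have $2u_1=s_1^--s_1^+$ and $s_1^-+s_1^+=2z_1\le4B+18$. It follows that

$$(\Delta\xi_i)^2\le C\Big(1+\sum_{j\in I_i}\sigma_j^2\Big).$$

To finish, note that $q_j=(1+a_j)\sigma_j(\rho_j-\sigma_j)\le3/4-\sigma_j^2/4$ for every $j$. □

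Next we compare $\Delta y=(\Delta y_1,\Delta y_2)$ with the direction that the base constraints alone would produce:

$$\Delta^\circ y_1=\rho_1y_1,\qquad\Delta^\circ y_2=\frac{x_2\rho_2-x_3\rho_3}{x_2/y_2+x_3/(1-y_2)} .\tag{12}$$

The numerator is $-1-\eta_2$ for a predictor and $-\psi-\eta_2$ for a corrector. Write $\Delta^\circ\ell_i$ and $\Delta^\circ\xi$ for the changes induced by $\Delta^\circ y$.

**Lemma 6** *At a regular pair,*

$$\|\Delta y-\Delta^\circ y\|_2\le\frac C{\sqrt N}\Big(JL+\sum_{\rm chains}\kappa^2(\Delta^\circ\xi)^2\Big)^{1/2}\le C\epsilon\,(H+\|\Delta^\circ y\|_2).\tag{13}$$

*For the predictor, $|q_1|\le C\epsilon$ and $q_2,-q_3\in[c,C]$. For the corrector, $|q_1|\le C\epsilon H^2$, $\ |q_2|,|q_3|\le CH^2$, and*

$$\Delta\ell_i=\Theta(w)+O(|a_1|+\epsilon H).$$

Proof. Let $\sigma^\circ$ come from the change $\Delta^\circ y$, with all chains moving rigidly. Let $\tau^\circ$ equal $\rho-\sigma^\circ$ on the base constraints and zero elsewhere. By (12), $\tau_1^\circ=0$ and $x_2\tau_2^\circ=x_3\tau_3^\circ$. Thus $AX\tau^\circ=0$, and Lemma 1(b) applies to the full index set.

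The residual $\rho-\sigma^\circ-\tau^\circ$ vanishes on the base constraints. On a chain its norm is at most $\sqrt{2L}+\kappa|\Delta^\circ\xi|$. Since $\|\sigma-\sigma^\circ\|_2\ge c\sqrt N\|\Delta y-\Delta^\circ y\|_2$, we obtain the first inequality in (13).

Lemmas 3 and 4(b) give $\sum\kappa^2\le C+CJ/W^2\le C$. Also $|\Delta^\circ\xi|\le C\epsilon\sqrt N\|\Delta^\circ y\|_2$. With (4), this gives the second inequality.

For the predictor, $-\sigma_2^\circ$ and $\sigma_3^\circ$ lie in $[c,C]$. So do $-\tau_3^\circ=1+\sigma_3^\circ$ and $-\tau_2^\circ=-(x_3/x_2)\tau_3^\circ$. By (13), the base components of $\sigma$ and $\tau$ differ from those of $\sigma^\circ$ and $\tau^\circ$ by $O(\epsilon)$. This gives the bounds on $q_1,q_2,q_3$.

For the corrector, the base components of $\sigma^\circ$ and $\tau^\circ$ are $O(H)$, and the errors are $O(\epsilon H)$. Moreover $\Delta^\circ y_1=O(|a_1|)$ and $\Delta^\circ y_2=-\Theta(w)+O(\epsilon H)$. The remaining claims follow. □

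A *trajectory* is a polygonal path in $\mathcal N_p(1/2)$ that starts at a central pair with $\mu\le1$ and consists of predictor and corrector steps of length at most one, in any order. All its points with $\mu\ge1/8$ are regular. In (1) we have $\omega\le(\mu-\mu^+)/\mu^+$, so the predictor steps leading to such a point satisfy

$$\textstyle\sum\omega\le7.\tag{14}$$

**Lemma 7** *At any point of a trajectory with $\mu\ge1/8$,*

$$\ell_i=D_i(\mu)-w+O(\epsilon H),\qquad\text{and for the corrector}\quad\Delta\ell_i=\Theta(w)+O(\epsilon H).\tag{15}$$

*If $p<\infty$, then also $w\ge-C\epsilon H$.*

Proof. By (9) and Lemmas 4 and 6, (15) follows once we show $|a_1|\le C\epsilon H$.

If $p=\infty$, every step has $|q_1|\le C\epsilon$. Induction using (1) and (2) gives $|a_1|\le C\epsilon(1+\sum\omega)$, and (14) applies.

If $p<\infty$, consider the four linear forms $a_2$, $-a_3$ and $C'\epsilon a_2\pm a_1$. By Lemma 6, for a suitable absolute constant $C'$, each is nonnegative when evaluated at the vector $q$ of a predictor. Each is at least $-CH^2$ at the vector $q$ of a corrector. The forms vanish initially, and $(1-\alpha)+\alpha^2\le1$. So (1) and (2) keep them at least $-CH^2$.

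Since $a_2\le H$ and $H\le\epsilon$, this gives $|a_1|\le C\epsilon H$. By (10) it also gives $w\ge-C\epsilon H$. □

## 6 Lower bounds

We first show that both directions have small second-order terms at a checkpoint.

**Lemma 8** *At a point of a trajectory with $\mu=\mu_i$, $i\le J$, we have $\xi_i\le-3W$. The corrector there has $\|q\|_p\le C$, and the predictor has $\|q\|_p\le C/H$.*

Proof. If $p=\infty$, the point is the central pair with $\mu=1$, and (10) gives $w=O(\epsilon)$. So $w\ge-C\epsilon H$ for every $p$. Then (15) gives $4h-\ell_i\ge|w|+3h$, and hence $\xi_i\le-3W$.

Together with Lemma 4(c), this shows that Lemma 3(c) applies to every chain. For a chain with index $j$ and any change of $(y_1,y_2)$, it gives

$$\kappa|\Delta\xi|\le\frac{C|\Delta\ell_i|}{|w|+h}\quad(j=i),\qquad\qquad\kappa|\Delta\xi|\le\frac{C|\Delta\ell_j|}{(\mu_j-\mu_i)^2}\quad(j\ne i).\tag{16}$$

Recall that $|\mu_j-\mu_i|\ge|j-i|\sqrt H$ and $w=O(H)$.

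*The corrector.* By (15) and (16), $\kappa|\Delta\xi|\le C/(1+|j-i|)^2$. Also $\|\rho\|_p\le2\|a\|_p\le1$. By Lemma 5(a), the chains together contribute at most $C$ to $\|q\|_p$. The base constraints contribute at most $CN^{1/p}H^2\le C$.

*The predictor.* Let $\delta=H$ if $p<\infty$, and $\delta=\epsilon$ if $p=\infty$. Then $a_1,a_2,a_3,\eta$ and $w$ are $O(\delta)$. Also $\delta/h\le H^{-1/2}$, by (4) and $\epsilon\le\nu$. Differentiating the equation for $\phi$ gives $\mu^2\phi'=(\phi^{-2}+(1-\phi)^{-2})^{-1}$, so (12) yields

$$\Delta^\circ y=-\mu_i\,(1,\phi'(\mu_i))+O(\delta).\tag{17}$$

Hence $|\Delta^\circ\ell_j|\le C(|\mu_j-\mu_i|+\delta)$, and (16) gives

$$\kappa|\Delta^\circ\xi|\le\frac C{(1+|j-i|)\sqrt H}.\tag{18}$$

The first inequality in (13) now shows that

$$\|\Delta y-\Delta^\circ y\|_2\le C\epsilon H+C(NH)^{-1/2}\le C\delta.$$

For finite $p$, the last step uses $NH^3\ge1$. Thus (17), and with it (18), also holds with $\Delta$ in place of $\Delta^\circ$. Lemmas 5(a) and 6 give

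$$\|q\|_p\le C(N^{1/p}+J^{1/p}+1/H)\le C/H.\qquad\square$$

By Lemma 8 and (3), there is an absolute constant $c_1\in(0,1/4]$ with the following property. If Algorithm PC($p$) starts at a central pair with $\mu\le1$, then every iterate with $\mu=\mu_i$, $i\le J$, satisfies

$$\|a\|_p\le1/2-c_1.\tag{19}$$

Indeed, such an iterate is either the starting pair or the result of a corrector step taken at $\mu=\mu_i$.

**Lemma 9** *Suppose that a trajectory takes the longest predictor step from a point with $\mu=\mu_i$, $i\le J$, that satisfies (19). Then $\xi_i<W$ and $\mu>\mu_{i+1}$ throughout this step and the next $\lfloor c_2W^2\rfloor$ steps, where $c_2>0$ is an absolute constant. Moreover, $D_i(\mu)\ge7h$ throughout those later steps.*

Proof. By Lemma 4(c), $\mu$ cannot reach $\mu_{i+1}$ before $\xi_i$ reaches $W$. We consider the trajectory only up to the first time that $\xi_i=W$, so all its points are regular.

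*No step sweeps through a subinterval of $[-W,W]$ of length $8B$ in $\xi_i$.* Otherwise, in the chain with input $\xi_i$, the variable $z_1$ would be an affine function of $\xi_i$ on that interval. By Lemma 3(b) it would be within 9 of the values $0,2B,0$, or $2B,0,2B$, at three equally spaced points. This is impossible.

In particular, the initial predictor step ends with $\xi_i\le-W+8B$. By (1), (19) and Lemma 8, this step has $\omega\ge cH$, and so $\theta\ge c\sqrt H$. From then on, (5) gives $D_i(\mu)\ge cH$. This constant does not depend on $\nu$, so we may choose $\nu$ to make $D_i(\mu)\ge7h$.

Suppose now that $\xi_i$ does reach $W$. Before it does, there is a block of $K$ consecutive later steps, each starting with $|\xi_i|\le W/2$, whose total displacement in $\xi_i$ is at least $W/2$. At the start of each of them $\ell_i\le4.5h$, so $w\ge2h$ by (15). Again by (15), every corrector in the block has

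$$\Delta\xi_i\ge cW.\tag{20}$$

Let $Z=\sum_{j\in I_i}a_j\in[-2,2]$, and let $v$ denote the absolute change of $\xi_i$ in a step of the block. For a predictor, (1) and Lemma 5(b) give

$$Z^+-Z\le C\omega-cv^2.$$

For a corrector, (2) and Lemma 5(b) give $Z^+-Z\le C\alpha-cv^2$. By (20), $\alpha\le Cv/W$, and hence

$$Z^+-Z\le C/W^2-cv^2/2 .$$

Summing over the block and using (14), we get $\sum v^2\le C(1+K/W^2)$. By the Cauchy–Schwarz inequality,

$$W^2/4\le\Big(\sum v\Big)^2\le CK(1+K/W^2).$$

This forces $K\ge c_2W^2$. □

It remains to make the algorithm lose this much time at every checkpoint. We do so by moving the starting pair along the central path.

**Theorem 2** *There is an absolute constant $c_3>0$ with the following property. Let $3\le p\le\infty$, and let $N$ be sufficiently large. For every continuous corrector rule satisfying (3), there is a central pair of $\mathrm{LP}(p,N)$ from which Algorithm PC($p$) needs at least*

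$$c_3\,n^{1-3/(2p)}$$

*iterations to reduce the duality gap by a factor of 2 if $p<\infty$, or by a factor of 8 if $p=\infty$.*

Proof. Let $T=\lfloor c_2W^2/2\rfloor$. We claim that for each $i\le J$, some central start with $\mu^0\in[1/8,1]$ gives $\mu^{(i-1)T}=\mu_i$. By (19) and Lemma 9, any such start also gives

$$\mu^{iT}>\mu_{i+1}.\tag{21}$$

For $i=1$ take $\mu^0=1$.

For the induction, we first note that an iteration is a continuous map near any regular pair with $\|a\|_p<1/2$. The predictor there has $q\ne0$ by Lemma 6. The convex function $\omega\mapsto\|a+\omega q\|_p$ therefore crosses $1/2$ exactly once on $(0,\infty)$, at a point that depends continuously on the pair. The corrector is continuous by assumption.

Suppose the claim holds for some $i<J$. Consider two sets of starting values $\mu^0\in[1/8,1]$:

- those for which $\mu^{iT}>\mu_{i+1}$;
- those for which $\mu^k<\mu_{i+1}$ for some $k\le iT$.

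The sets are disjoint, and both are relatively open by continuity. (For the second, use the least such $k$.) The first is nonempty by (21), and the second contains $1/8$. Since an interval is connected, some $\mu^0$ lies in neither. For this start $\mu^{iT}=\mu_{i+1}$, which proves the claim.

Now (21) with $i=J$ gives a start with $\mu^{JT}>\mu_{J+1}\ge\mu_{J+1}\mu^0$. Finally, $R,\nu,\epsilon$ are absolute constants, so $JT$ is at least a constant multiple of

$$H^{-1/2}\cdot H^2N=N^{1-3/(2p)}.\qquad\square$$

**Corollary 1** *With the damped rule or with exact line search, Algorithm PC($p$) has an $O(n^{0.5}t)$ iteration bound, valid for all problems and all $t\ge1$, if and only if $p\le3$.*

Proof. Combine Theorem 1 with Theorem 2, taking $t=3$ in the latter case. □

The first checkpoint alone gives a bound that requires neither (3) nor continuity.

**Theorem 3** *Let $3\le p\le\infty$, and let $N$ be sufficiently large. In $\mathrm{LP}(p,N)$, take the longest predictor step in $\mathcal N_p(1/2)$ from the central pair with $\mu=1$. Continue with any predictor and corrector steps of length at most one that stay in $\mathcal N_p(1/2)$. Then it takes $\Omega(n^{1-2/p})$ steps to reach a pair that lies in $\mathcal N_2(1/4)$ or has $\mu\le1/8$.*

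Proof. By Lemma 9, for $\lfloor c_2W^2\rfloor=\Omega(n^{1-2/p})$ steps we have $\mu>1/8$, $\xi_1<W$ and $D_1(\mu)\ge7h$. If one of these pairs were in $\mathcal N_2(1/4)$, it would have $|a_2|,|a_3|\le N^{-1/2}\le\epsilon H$. Then $w=O(\epsilon H)$ by (10), and (15) would give $\ell_1\ge6h$. This contradicts $\xi_1<W$. □

For the return to $\mathcal N_2(1/4)$, this order is exact. Put $Q=n^{1-2/p}$. By Lemma 1, a corrector has $\|q\|_p\le Q\|a\|_p^2$. While $\|a\|_p\ge1/(2Q)$, the step $\alpha=1/(2Q\|a\|_p)$ therefore lowers $\|a\|_p$ by at least $1/(4Q)$. After $O(Q)$ such steps we have $\|a\|_2\le Q^{-1/2}/2$, which is at most $1/4$ for large $n$.

## 7 Concluding remarks

The concern expressed in [8] about the $\ell_\infty$ corrector is justified: one longest predictor step can make $\Theta(n)$ corrector steps necessary for recentering within the neighborhood. The Euclidean norm, however, is not needed for the $O(n^{0.5}t)$ bound. Among the neighborhoods $\mathcal N_p(1/2)$, the widest in which Algorithm PC($p$) keeps that bound is $\mathcal N_3(1/2)$.

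The probabilistic model of [8] suggests a benefit from this widening. In that model $r=(XS)^{-1/2}(\gamma\mu e-Xs)$ is fixed and the scaled null space is uniformly random. Lemmas 1(b) and 6 of [8], with the identity following equation (18) there, give

$$4\mu|q_j|\le r_j^2+\|r\|_2^2\,v_j^2,$$

where $v$ is uniform on the unit sphere of $r^\perp$. For fixed finite $p$ we have $\mathrm E|v_j|^{2p}=O_p(n^{-p})$, so $\mu\,\mathrm E\|q\|_p=O_p(\|r\|_{2p}^2)$. Thus $\mathrm E\|q\|_p$ is $O_p(1)$ for a corrector and $O_p(n^{1/p})$ for a predictor.

Iterations with terms of these sizes have $\theta=\Omega(n^{-1/(2p)})$. At $p=3$ one would therefore anticipate $O(n^{1/6}t)$ iterations, compared with $O(n^{1/4}t)$ in [8]. As in that paper, the passage from one step to a whole run is only heuristic.

Our lower bounds concern a constant-factor reduction of the gap. They determine the exponent of $n$ for $p\ge3$, but we have not shown that the same rate can persist as $t$ grows. For $3<p\le4$, we have also not excluded that a discontinuous rule, or a variable number of correctors, could recover the $O(n^{0.5}t)$ bound while keeping the longest predictor step.
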